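# A Short Proof of the Variance-aware Regret Bound for Generalized Linear Bandits with Heavy Tails and Corruption

Claude

*Autonomous unpublished manuscript*

**Abstract**

Rewards in a bandit problem may be nonlinear in the features, heavy-tailed, and altered by an adversary. Yu, Baek, Li and Sun showed that their algorithm GAdaOFUL has variance-aware regret under all three conditions. We give a short, self-contained proof of this theorem for the same algorithm, with the same parameters and assumptions. The proof rests on one scalar inequality for the pseudo-Huber score and one supermartingale, and its only outside probabilistic tool is Ville's inequality. It also gives a smaller confidence radius and lowers the failure probability from $3\delta$ to $\delta$.

## 1 INTRODUCTION

In a generalized linear bandit [Filippi et al., 2010], a learner repeatedly picks a feature vector $\phi_t$ from a set $D_t\subset\mathbb R^d$. In the model of Yu et al. [2025], it then sees

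$$y_t=f(\langle\phi_t,\theta^*\rangle)+\epsilon_t+c_t.$$

The noise $\epsilon_t$ has conditional variance at most $\nu_t^2$ and may have no higher moments. The corruptions $c_t$ have total size at most $C$. Performance is measured by

$$\mathrm{Reg}(T)=\sum_{t=1}^T\Big[\sup_{\phi\in D_t}f(\langle\phi,\theta^*\rangle)-f(\langle\phi_t,\theta^*\rangle)\Big].$$

Yu et al. [2025] prove that GAdaOFUL has regret $\widetilde O\big(d(\sum_t\nu_t^2)^{1/2}+dC+d\big)$. Most of the work goes into a confidence bound for their estimator. There are three obstacles, and the existing proof has a separate argument for each.

- **Biased scores:** The robust score is bounded but not centered. Li and Sun [2024] bound the gradient of the loss by iteratively expanding its squared norm into two scalar sums. Each sum needs a bias estimate and a Bernstein inequality.
- **Loss of curvature:** The loss is almost linear at large residuals. Li and Sun [2024] use a further concentration argument to bound its Hessian from below over the whole parameter ball.
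- **Corruption:** Yu et al. [2025] import both bounds, apply them to a second estimator fitted to the uncorrupted rewards, and compare the two estimators.

**Our Contributions.** We treat the three obstacles together, using two observations.

- **Lost curvature is an additive error.** An observation either supplies its share of curvature, or the shortfall is at most its squared score. It can then be charged in the same way as a corruption (Lemma 5). This removes the Hessian bound and the second estimator.
- **One supermartingale controls what remains.** The squared scores already occur when one expands the norm of the score sum. A single exponential bound therefore covers both quantities, and it absorbs the bias as well (Lemma 6).

Table 1 compares the arguments. Section 4.2 credits the ideas we borrow, and the appendix contains the complete proof.

*Table 1: Proofs of confidence bounds for Huber-type bandit algorithms. Starred rows analyze a different, one-pass estimator and also allow infinite variance.*

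| Proof | Reward | Corruption | Main steps | Failure probability |
|---|---|---|---|---|
| Li and Sun [2024] | linear | ✗ | gradient bound, uniform Hessian bound | $3\delta$ |
| Yu et al. [2025] | GLM | ✓ | the above, plus a second estimator | $3\delta$ |
| Wang et al. [2025]* | linear | ✗ | mirror-descent decomposition, separate bounds on its terms | $4\delta$ |
| Tani and Futami [2026]* | linear | ✓ | the above, with corruption split off from those terms | $4\delta$ |
| This paper | GLM | ✓ | one scalar inequality, one supermartingale | $\delta$ |

## 2 PRELIMINARIES

**Notation.** The norm $\|\cdot\|$ is Euclidean, $\mathrm{Ball}_d(B)=\{\theta:\|\theta\|\le B\}$, and $\|x\|_H^2=x^\top Hx$. We fix a horizon $T$ and a level $\delta\in(0,1)$, and put $\Lambda_t=\log(2t^2/\delta)$. The symbol $\widetilde O$ suppresses logarithmic factors.

**Problem Setting and Model Assumptions.** We have $\theta^*\in\mathrm{Ball}_d(B)$ and $D_t\subseteq\mathrm{Ball}_d(L)$. The link is differentiable, with $0<k\le f'\le K$ on $[-BL,BL]$. For a filtration $(\mathcal F_t)$, the variables $\phi_t$ and $\nu_t$ are $\mathcal F_{t-1}$-measurable, $\epsilon_t$ is $\mathcal F_t$-measurable, and

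$$\mathbb E[\epsilon_t\mid\mathcal F_{t-1}]=0,\qquad \mathbb E[\epsilon_t^2\mid\mathcal F_{t-1}]\le\nu_t^2 .$$

The corruptions may depend on the noise. They need only satisfy $\sum_{t\le T}|c_t|\le C$ for a known constant $C\ge0$.

**Ville's Inequality.** If $(M_t)$ is a nonnegative supermartingale with $M_0=1$, then with probability at least $1-\delta$ we have $M_t\le1/\delta$ for all $t$ [Ville, 1939].

## 3 THE GADAOFUL METHOD

This section recalls the algorithm of Yu et al. [2025].

**The estimator.** Let

$$\psi(z)=\frac{z}{\sqrt{1+z^2}},\qquad\text{so that}\qquad \psi'(z)=(1+z^2)^{-3/2}.$$

This pseudo-Huber score is odd, increasing and 1-Lipschitz, and $|\psi|<1$. The estimate $\theta_t$ minimizes over $\mathrm{Ball}_d(B)$ the loss

$$L_t(\theta)=\frac{\lambda k}{2}\|\theta\|^2-\sum_{s=1}^t\frac{\tau_s}{\sigma_s}\int_0^{\langle\phi_s,\theta\rangle}\psi\Big(\frac{y_s-f(z)}{\sigma_s\tau_s}\Big)\,dz. \tag{1}$$

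**Algorithm description.** Start from $H_0=\lambda I$, $\theta_0=0$ and $\beta_0=\sqrt\lambda B$. Round $t$ has three steps.

1. Choose $(\phi_t,\tilde\theta_t)$ to maximize $\langle\phi,\theta\rangle$ over $D_t\times\mathcal C_{t-1}$, where
$$\mathcal C_{t-1}=\{\theta\in\mathrm{Ball}_d(B):\|\theta-\theta_{t-1}\|_{H_{t-1}}\le\beta_{t-1}\}.$$
2. Play $\phi_t$, receive $(y_t,\nu_t)$, and compute the quantities in (2).
3. Set $H_t=H_{t-1}+x_tx_t^\top$ and compute $\theta_t$.

**Parameter selection.** The weights and thresholds are

$$\begin{gathered}
\sigma_t=\max\Big\{\nu_t,\ \sigma_{\min},\ \|\phi_t\|_{H_{t-1}^{-1}}/m_0,\ \alpha\|\phi_t\|_{H_{t-1}^{-1}}^{1/2}\Big\},\\
x_t=\frac{\phi_t}{\sigma_t},\qquad w_t=\|x_t\|_{H_{t-1}^{-1}},\qquad \tau_t=\tau_0\frac{\sqrt{1+w_t^2}}{w_t}.
\end{gathered}\tag{2}$$

Here $\sigma_{\min}=T^{-1/2}$, $m_0=(6\sqrt{3\Lambda_T})^{-1}$, $m_1=(42\Lambda_T)^{-1}$, and

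$$\kappa=d\log\Big(1+\frac{TL^2}{d\lambda\sigma_{\min}^2}\Big),\qquad \alpha^2=\max\Big\{\frac{LBK}{\sqrt{m_1d}},\ \frac{C}{\sqrt\kappa}\Big\}.$$

Yu et al. take $\lambda=d/B^2$, but any $\lambda>0$ is allowed below. For $t\ge1$, their radii without and with corruption are respectively

$$\beta_t^{\circ}=\frac{32}{k}\Big[\frac{\kappa}{\tau_0}+\sqrt{\kappa\Lambda_t}+\tau_0\Lambda_t\Big]+5\sqrt\lambda B
\qquad\text{and}\qquad \beta_t^\circ+\frac{4\sqrt\kappa}{k}. \tag{3}$$

A round with $\phi_t=0$ changes neither the loss nor $H_t$. In such a round we read $1/\tau_t$ as $0$.

## 4 REGRET ANALYSIS

Throughout, we assume

$$\tau_0\sqrt{\Lambda_T}\ge2\sqrt d. \tag{4}$$

Yu et al. [2025] also require $\tau_0\sqrt{\Lambda_T}\ge\sqrt{2\kappa}$, which we do not need.

### 4.1 NON-CORRUPTED CASE

**Theorem 1.** *Let $C=0$ and $\beta_t=\beta_t^\circ$ for $t\ge1$. With probability at least $1-\delta$, we have $\theta^*\in\mathcal C_t$ for all $0\le t\le T$, and*

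$$\mathrm{Reg}(T)\le4K\beta_T\Bigg[\sqrt\kappa\,\sqrt{1+\sum_{t=1}^T\nu_t^2}+\frac{L\kappa}{m_0^2\sqrt\lambda}+\frac{LBK\kappa}{\sqrt{m_1d}}\Bigg].$$

This implies Theorem 2 of Yu et al. [2025]. It is the case $C=0$ of the next two results and needs no separate proof.

### 4.2 CORRUPTED CASE

**Theorem 2.** *Let $C\ge0$. With probability at least $1-\delta$, for all $0\le t\le T$,*

$$\|\theta_t-\theta^*\|_{H_t}\le\rho:=\frac2k\Big[\frac{4\kappa}{\tau_0}+\sqrt\kappa+\tau_0\log\frac e\delta\Big]+2\sqrt\lambda B .$$

*On this event, $\theta^*\in\mathcal C_t$ for all $0\le t\le T$ if $(\beta_t)_{t\ge1}$ is either sequence in (3) or the constant $\rho$.*

**Theorem 3.** *For any of these three choices of radius, on the event of Theorem 2,*

$$\mathrm{Reg}(T)\le4K\beta_T\Bigg[\sqrt\kappa\,\sqrt{1+\sum_{t=1}^T\nu_t^2}+\frac{L\kappa}{m_0^2\sqrt\lambda}+\frac{LBK\kappa}{\sqrt{m_1d}}+C\sqrt\kappa\Bigg].$$

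These results imply Theorems 3 and 4 of Yu et al. [2025]. The latter is their main theorem, stated there with probability $1-3\delta$ and last term $2C\sqrt\kappa$.

**Corollary 4.** *Take $\lambda=d/B^2$ and $\tau_0=\max\{\sqrt{2\kappa},2\sqrt d\}/\sqrt{\Lambda_T}$. With probability at least $1-\delta$,*

$$\mathrm{Reg}(T)=\widetilde O\Bigg(\frac{Kd}{\min\{k,1\}}\Bigg[\sqrt{\sum_{t=1}^T\nu_t^2}+\max\{1,LB,LBK,C\}\Bigg]\Bigg).$$

This follows by substituting $\kappa=\widetilde O(d)$ and $\beta_T=\widetilde O(\sqrt d/\min\{k,1\})$ in Theorem 3. If $k\le1\le K$ and $LBK\ge1$, the prefactor is $Kd/k$ and the maximum is $\max\{LBK,C\}$, as in Corollary 5 of Yu et al. [2025]. Their simplification uses this normalization tacitly, up to constants. It can always be arranged by loosening $k$ and $K$.

**Comparison with previous works.** Li and Sun [2024] introduced the thresholds in (2). Their gradient bound follows the squared-norm recursion of Dani et al. [2008] and Zhou et al. [2021]. We keep one step of that recursion and take a square root, which bounds the increments by an absolute constant.

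The closest precedent for Lemma 6 is Martinez-Taboada et al. [2025]. They apply an inequality of Pinelis [1994] to the hyperbolic cosine of a self-normalized norm, for centered light-tailed noise. Their method could shorten the gradient bound, but the bias, the Hessian and the corruption would still need their own arguments. Pathwise reductions from vector to scalar martingales appear in Rakhlin and Sridharan [2017] and Cutkosky and Mehta [2021]. Bounding the exponential of a score by a quadratic in the raw noise is the idea of Catoni [2012], used sequentially by Wang and Ramdas [2023].

Separating small from large residuals is standard for Huber losses [Sun et al., 2020, Huang et al., 2023, Wang et al., 2025]. Controlling corruption by uncertainty weights is due to He et al. [2022]. Our addition is the form of Lemma 5, whose error term fits into the same supermartingale as the score sum.

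Related regret bounds for other algorithms appear in Tani and Futami [2026] for linear rewards, in Kim et al. [2026] for heteroskedastic GLMs with corruption, and in Zheng et al. [2026] for heavy-tailed GLMs without corruption.

### 4.3 PROOF SKETCH

**Proof of Theorem 2.** Let $u_s$ be the score of the normalized noise in round $s$, and let $S_t$ be the weighted vector sum of these scores. We apply Lemma 5 to each term of the optimality condition for $\theta_t$. On every sample path this gives

$$\frac k2\|\theta_t-\theta^*\|_{H_t}\le k\sqrt\lambda B+\sqrt\kappa+\tau_0\Big(\|S_t\|_{H_t^{-1}}+\frac12\sum_{s\le t}u_s^2\Big).$$

The expression in parentheses is at most $1+\sum_{s\le t}(a_su_s+u_s^2)$ for some predictable $a_s\in[-1,1]$. Ville's inequality bounds this scalar sum. Appendix A gives the details.

**Proof of Theorem 3.** Optimism bounds the regret by $2K\beta_T\sum_t\sigma_tw_t$. We bound each summand according to which entry attains the maximum in (2). This part, in Appendix B, is a condensed form of the argument of Li and Sun [2024] and Yu et al. [2025].

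## 5 CONCLUSIONS AND DISCUSSIONS

The guarantee for GAdaOFUL does not require the data to make the loss uniformly curved. It is enough to pay for the missing curvature one observation at a time. The proof also clarifies the roles of two parameters.

- The constant $\alpha$ enters the confidence bound only through $\sigma_s\tau_s\ge\alpha^2\tau_0$. This single inequality controls both the prediction errors and the corruptions.
- The constant $m_0$ plays no part in Theorem 2, and Theorem 3 uses only $m_0\le1$. One may therefore take $m_0=1$, which removes a factor $108\Lambda_T$ from the second term of the regret bound.

# Appendix

## A PROOF OF THEOREM 2

Define

$$\xi_s=\frac{\epsilon_s}{\sigma_s\tau_s},\qquad u_s=\psi(\xi_s),\qquad g_s=\frac{\tau_s}{\tau_0}x_s,\qquad S_t=\sum_{s=1}^tu_sg_s .$$

If $\phi_s=0$, we take $\xi_s,u_s,g_s$ to be zero and omit that round from the sums. The standard Lemma 7 in Appendix C, together with $H_t^{-1}\preceq H_s^{-1}$ for $s\le t$, gives

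$$\|g_s\|_{H_t^{-1}}\le1\quad(s\le t),\qquad\qquad \sum_{s=1}^T\tau_s^{-2}\le\frac{\kappa}{\tau_0^2}. \tag{5}$$

We use two lemmas, proved in A.1 and A.2.

**Lemma 5.** *Let $p,b,\xi,\gamma$ be real numbers with $pb\ge0$ and $|b|\le1/5$, and let $u=\psi(\xi)$. Then*

$$p\,\psi(\xi+\gamma-b)\le pu-\frac{pb}{2}+|p|\Big(\frac{u^2}{2}+|\gamma|\Big).$$

**Lemma 6.** *With probability at least $1-\delta$, for all $t\le T$,*

$$Z_t:=\|S_t\|_{H_t^{-1}}+\frac12\sum_{s=1}^tu_s^2\le\frac{4\kappa}{\tau_0^2}+\log\frac e\delta .$$

Fix $t$, and put $v=\theta_t-\theta^*$ and $r=\|v\|_{H_t}$. For $1\le s\le t$, let

$$p_s=\tau_s\langle x_s,v\rangle=\tau_0\langle g_s,v\rangle,\qquad b_s=\frac{f(\langle\phi_s,\theta_t\rangle)-f(\langle\phi_s,\theta^*\rangle)}{\sigma_s\tau_s},\qquad \gamma_s=\frac{c_s}{\sigma_s\tau_s}.$$

By (5), $|p_s|\le\tau_0r$. By the mean value theorem and $f'\ge k$, we have $p_sb_s\ge k\langle x_s,v\rangle^2$.

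The last entry of the maximum in (2) gives $\sigma_s^2\ge\alpha^2\sigma_sw_s$. Since $\tau_s\ge\tau_0/w_s$, it follows that $\sigma_s\tau_s\ge\alpha^2\tau_0$. The definition of $\alpha$ and (4) now yield

$$|b_s|\le\frac{2LBK}{\alpha^2\tau_0}\le\frac{2\sqrt{m_1d}}{\tau_0}\le\frac1{\sqrt{42}}<\frac15,
\qquad\quad \tau_0\sum_{s=1}^t|\gamma_s|\le\frac C{\alpha^2}\le\sqrt\kappa .$$

Because $\theta_t$ minimizes $L_t$ over a convex set containing $\theta^*$, we have $\langle\nabla L_t(\theta_t),v\rangle\le0$. Writing this out from (1) and applying Lemma 5 to each term,

$$\begin{aligned}
\lambda k\langle\theta_t,v\rangle
&\le\sum_{s=1}^tp_s\,\psi(\xi_s+\gamma_s-b_s)\\
&\le\tau_0\langle S_t,v\rangle-\frac k2\sum_{s=1}^t\langle x_s,v\rangle^2+\tau_0r\sum_{s=1}^t\Big(\frac{u_s^2}2+|\gamma_s|\Big)\\
&\le-\frac k2\sum_{s=1}^t\langle x_s,v\rangle^2+r\big(\tau_0Z_t+\sqrt\kappa\big).
\end{aligned}$$

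Since $\sqrt\lambda\|v\|\le r$, the left side is at least $\lambda k\|v\|^2-k\sqrt\lambda B\,r$. Also $r^2=\lambda\|v\|^2+\sum_{s\le t}\langle x_s,v\rangle^2$. Hence

$$\frac k2r^2\le r\big(\tau_0Z_t+\sqrt\kappa+k\sqrt\lambda B\big).$$

On the event of Lemma 6, this gives $r\le\rho$ for all $t\le T$.

For $t\ge1$ we have $\Lambda_t\ge\frac12\log(e/\delta)\ge\frac12$, so $\rho\le\beta_t^\circ$ term by term. For $t=0$ we have $r=\sqrt\lambda\|\theta^*\|\le\beta_0$. Thus $\theta^*\in\mathcal C_t$ for each of the three radii. ∎

### A.1 PROOF OF LEMMA 5

The claim is trivial if $p=0$. It is unchanged when $p,b,\xi,\gamma$ all change sign, so assume $p>0$ and $b\ge0$. As $\psi$ is 1-Lipschitz, it suffices to prove

$$\psi(\xi)-\psi(\xi-b)\ge\frac{b-u^2}{2}.$$

If $u^2\ge b$, this holds because $\psi$ is increasing. Otherwise $u^2<1/5$, so $\xi^2=u^2/(1-u^2)<1/4$ and $[\xi-b,\xi]\subset[-\frac34,\frac34]$. On that interval $\psi'\ge(4/5)^3>1/2$, so the left side is at least $b/2$. ∎

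### A.2 PROOF OF LEMMA 6

Put

$$R_t=\sqrt{1+\|S_t\|_{H_t^{-1}}^2},\qquad a_t=\frac{S_{t-1}^\top H_t^{-1}g_t}{R_{t-1}}.$$

By (2), the quantities $\sigma_t,\tau_t,g_t,H_t$ are $\mathcal F_{t-1}$-measurable, and hence so is $a_t$. From (5) and $H_t^{-1}\preceq H_{t-1}^{-1}$ we get $|a_t|\le1$. Expanding $S_t=S_{t-1}+u_tg_t$ and using the same two facts,

$$2R_{t-1}(R_t-R_{t-1})\le R_t^2-R_{t-1}^2\le2R_{t-1}a_tu_t+u_t^2 .$$

Since $R_{t-1}\ge1$, this gives $R_t-R_{t-1}\le a_tu_t+u_t^2/2$. Summing from $R_0=1$,

$$Z_t\le1+\sum_{s=1}^t(a_su_s+u_s^2). \tag{6}$$

Now let $|a|\le1$ and $u=\psi(\xi)$. Then $e^{au}\le1+au+u^2$, because $|au|\le1$, and $e^{u^2}\le(1-u^2)^{-1}=1+\xi^2$. Using $u^2(1+\xi^2)=\xi^2$, we obtain

$$e^{au+u^2}\le(1+au)(1+\xi^2)+\xi^2\le1+au+3\xi^2\le1+a\xi+4\xi^2. \tag{7}$$

The last step uses $|\xi-u|=|u|\big(\sqrt{1+\xi^2}-1\big)\le\xi^2$.

Given $\mathcal F_{s-1}$, the variable $\xi_s$ has mean zero. Its second moment is at most $\tau_s^{-2}$, since $\sigma_s\ge\nu_s$. By (7),

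$$\mathbb E\big[e^{a_su_s+u_s^2}\mid\mathcal F_{s-1}\big]\le1+4\tau_s^{-2}\le e^{4\tau_s^{-2}}.$$

Therefore $M_t=\exp\sum_{s\le t}(a_su_s+u_s^2-4\tau_s^{-2})$ is a nonnegative supermartingale with $M_0=1$. By Ville's inequality and (5), with probability at least $1-\delta$, the sum in (6) is at most $4\kappa/\tau_0^2+\log(1/\delta)$ for all $t\le T$. ∎

## B PROOF OF THEOREM 3

On the event of Theorem 2, both $\theta^*$ and $\tilde\theta_t$ lie in $\mathcal C_{t-1}$. The selection rule gives $\langle\phi,\theta^*\rangle\le\langle\phi_t,\tilde\theta_t\rangle$ for every $\phi\in D_t$. Since $f$ is increasing and $\beta_{t-1}\le\beta_T$, the regret in round $t$ is at most

$$f(\langle\phi_t,\tilde\theta_t\rangle)-f(\langle\phi_t,\theta^*\rangle)\le K\|\phi_t\|_{H_{t-1}^{-1}}\|\tilde\theta_t-\theta^*\|_{H_{t-1}}\le2K\beta_T\,\sigma_tw_t .$$

If the third entry attains the maximum in (2), then $w_t=m_0$ and $\sigma_tw_t=\|\phi_t\|_{H_{t-1}^{-1}}\le L/\sqrt\lambda$. If the fourth does, then $\sigma_t=\alpha^2w_t$. So in every case

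$$\sigma_tw_t\le w_t\sqrt{\nu_t^2+\sigma_{\min}^2}+\Big(\frac{L}{m_0^2\sqrt\lambda}+\alpha^2\Big)w_t^2 .$$

By (2), $w_t\le m_0\le1$, so Lemma 7 gives $\sum_tw_t^2\le2\kappa$. The Cauchy–Schwarz inequality and $T\sigma_{\min}^2=1$ now give

$$\mathrm{Reg}(T)\le2K\beta_T\Bigg[\sqrt{2\kappa}\,\sqrt{1+\sum_{t=1}^T\nu_t^2}+\frac{2L\kappa}{m_0^2\sqrt\lambda}+2\kappa\alpha^2\Bigg].$$

Substituting $\alpha^2\le LBK/\sqrt{m_1d}+C/\sqrt\kappa$ completes the proof. ∎

## C AUXILIARY LEMMA

The following is the usual elliptical potential computation [Abbasi-Yadkori et al., 2011].

**Lemma 7.** *For every $t\ge1$, we have $\|x_t\|_{H_t^{-1}}^2=\dfrac{w_t^2}{1+w_t^2}=\dfrac{\tau_0^2}{\tau_t^2}$. The sum of these numbers over $t\le T$ is at most $\kappa$.*

*Proof.* We have $H_tH_{t-1}^{-1}x_t=(1+w_t^2)x_t$. Multiplying by $x_t^\top H_t^{-1}$ gives the first identity, and the second is the definition of $\tau_t$. Also $\det H_t=(1+w_t^2)\det H_{t-1}$. Using $z/(1+z)\le\log(1+z)$ and then the arithmetic–geometric mean inequality,

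$$\sum_{t=1}^T\frac{w_t^2}{1+w_t^2}\le\log\frac{\det H_T}{\lambda^d}\le d\log\frac{\operatorname{tr}H_T}{d\lambda}\le\kappa,$$

where the last step uses $\|x_t\|\le L/\sigma_{\min}$. ∎
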